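# Score Matching Cannot Certify the Components of Identifiable Conditional Energy-Based Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** The conditional energy-based models of Khemakhem et al. (2020) are universal approximators when the number of features is unbounded, and they identify latent components when the feature map is invertible. We study what happens when the feature map stays invertible, the output activations are learned, and the fit is approximate. In dimension $d\ge15$, every positive $C^1$ conditional density on a compact domain is a limit of such models, both in the score matching objective and in Kullback–Leibler divergence. Given $2d+1$ labels, each approximating model is identifiable. Yet the features can be made to converge to any prescribed map. The same holds for the $L^q$ score error whenever $q<d/7$. This range is optimal up to the constant: for $q>d$, quadratically modulated sources are recovered with error linear in the misfit, without any bound on the smoothness or conditioning of the fitted model.

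## 1 Introduction

An identifiability theorem describes the models that reproduce a distribution exactly. Training produces a model with small loss. For the theorem to say something about the trained model, a small loss must force the representation to be close to the true one.

Khemakhem et al. (2020) introduced ICE-BeeM, a family of conditional energy-based models, and trained it on images by denoising score matching. Their Theorem 3 gives universal approximation by letting the number of features grow. Their Theorem 4 identifies the sources of independently modulated component analysis (IMCA). It uses exactly $d$ invertible features, followed by output activations whose dimensions match those of the true sufficient statistics.

The natural way to combine the two guarantees is to keep $d$ invertible features and let the activations grow instead. Exact identifiability survives this change, by an argument of Hyvärinen et al. (2019). We determine how much can be expected from the resulting model.

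Our first contribution is a construction. It shows that this model is universal for score matching when $d\ge15$, with the smallest possible number of features. It also shows that its identifiability is completely unstable: for any data distribution, any representation is the limit of a minimizing sequence.

Our second contribution is a converse. For IMCA with quadratic statistics, a uniformly small error in the log-density implies a proportionally small error in the sources. The fitted features need only be continuous and injective. Together, the two results show that the moment of the score error needed to certify the sources has order $d$.

## 2 Energy-based models with learned activations

This section states the construction and its consequences. It is proved in Appendices A and B.

### 2.1 Model definition

Let $\mathcal X$ be the closure of a bounded connected open set $\mathcal X^\circ\subset\mathbb R^d$. Let $\mathcal Y$ be a compact metric space, for instance a finite set of labels. We consider the densities on $\mathcal X$

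$$p_\theta(x|y)=\frac1{Z(y)}\exp\Big(-\sum_{i=1}^d\sum_{j=1}^r f_i(x)^j\,g_{ij}(y)\Big),\tag{1}$$

where $f$ is a smooth diffeomorphism of $\mathbb R^d$, the $g_{ij}$ are continuous, and the degree $r$ is free. For $r=2$ this is the augmented energy of Khemakhem et al. It is a special case of the nonparametric IMCA form

$$\tilde p(x|y)=\frac{\tilde\mu(x)}{\tilde Z(y)}\exp\Big(-\sum_{i=1}^dE_i(\tilde f_i(x),y)\Big),\tag{2}$$

in which $\tilde\mu>0$ is arbitrary and each $E_i(\cdot,y)$ is continuous on $\mathbb R$.

**Definition 1.** A model (1) is *identifiable* if the following holds whenever it equals a density (2) with $\tilde f$ a $C^2$-diffeomorphism. There is a permutation $\sigma$ such that, locally on $\mathcal X^\circ$, each $f_i$ is a monotone function of $\tilde f_{\sigma(i)}$.

For $q\ge1$, we measure the fit to a target $p$ by

$$\mathcal J_q(\theta)=\sup_{y}\ \mathbb E_{p(x|y)}\big\|\nabla_x\log p_\theta(x|y)-\nabla_x\log p(x|y)\big\|^q .$$

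The conditional score matching objective is $\mathcal J_2$ with an average over $y$ in place of the supremum. For finitely many labels of positive probability, the two agree up to a constant factor.

### 2.2 Universal approximation with prescribed features

**Theorem 1.** *Assume:*

1. *$q\ge1$ and $7\lfloor q\rfloor<d$.*
2. *$\log p(x|y)$ extends to a function on $\mathbb R^d\times\mathcal Y$ that is continuous together with its gradient in $x$.*

*Then for every $f^\star\in L^2(\mathcal X,\mathbb R^d)$ and every $\varepsilon>0$, there is a model (1) with*

$$\mathcal J_q(\theta)<\varepsilon,\qquad \sup_y\mathrm{KL}\big(p(\cdot|y)\,\|\,p_\theta(\cdot|y)\big)<\varepsilon,\qquad \|f-f^\star\|_{L^2(\mathcal X)}<\varepsilon .$$

*If $\mathcal Y$ has at least $2d+1$ points, the model can be chosen identifiable.*

Score matching is covered as soon as $d\ge15$.

The number of features cannot be reduced. With $n<d$ features, all model scores at $x$ lie in the span of $\nabla f_1(x),\dots,\nabla f_n(x)$. The squared distances from the $d$ standard basis vectors to this span sum to at least one. So $\mathcal J_q$ is bounded away from zero for the target $p(x|y)\propto e^{x_y}$, $y\in\{1,\dots,d\}$.

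### 2.3 Consequences for identifiability

Suppose that the data follow a smooth identifiable IMCA model. Take the $f^\star_i$ to be functions of unit variance that are uncorrelated with every true source. For $d\ge15$, Theorem 1 gives identifiable models whose score matching loss and KL divergence tend to zero, while their mean correlation coefficient with the sources also tends to zero.

This happens even on a cube, with a density bounded above and below. It is therefore separate from the known weakness of score matching on poorly connected distributions (Koehler et al., 2023).

Theorem 1 does not contradict the results of Khemakhem et al., which concern exact fits with activations of known dimension. The construction gives no bound on $r$ or on the derivatives of $f$.

### 2.4 Idea of the construction

Two features with activations $\Lambda$ and $-\Lambda$ cancel while they move together. They can therefore travel along a table stored in $\Lambda$ without changing the energy, and read an entry by separating. With $k+1$ such pairs, one can fit any function on a $k$-dimensional polyhedron. In a region of small volume, the $L^q$ norm of the gradient can be controlled through a skeleton of dimension $k=\lfloor q\rfloor$.

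The difficulty is that no feature is spare, since the target scores generally have rank $d$. We fit the target by affine functions on small boxes that fill nearly all the volume, using all $d$ features on each box. We then build triangular coordinates in which a fine skeleton near the boundary of the box lies in a coordinate subspace. This releases the $2k+2$ features needed between the boxes.

## 3 Stable estimation of independently modulated components

**Model definition.** Let $x=h(z)$, where $h$ is a smooth diffeomorphism from $[-1,1]^d$ onto $\mathcal X$, and let

$$p(z|y)\propto\mu(z)\exp\big(T(z)^\top\lambda(y)\big),\qquad T(z)=(z_1,z_1^2,\dots,z_d,z_d^2).\tag{3}$$

The base measure $\mu$ is smooth and positive, and need not factorize. We take $\mathcal Y=\{y_0,\dots,y_{2d}\}$. As in Khemakhem et al., the matrix $L$ with columns $\lambda(y_l)-\lambda(y_0)$, $1\le l\le2d$, is assumed invertible.

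**Estimation from an approximate fit.** Write $\operatorname{osc}$ for the supremum minus the infimum over $\mathcal X$.

**Theorem 2.** *Let the data follow (3). Let $\tilde p$ be any density (2) with $\tilde f$ continuous and injective. Assume that*

$$\varepsilon:=2\|L^{-\top}\|_{\infty\to\infty}\max_l\ \operatorname{osc}\big(\log\tilde p(\cdot|y_l)-\log p(\cdot|y_l)\big)\le\frac1{100d}.$$

*Then there are a permutation $\sigma$ and monotone functions $\psi_i$ such that*

$$\big|z_i-\psi_i\big(\tilde f_{\sigma(i)}(h(z))\big)\big|\le18\varepsilon\qquad\text{for all }i\text{ and all }z\in[-\tfrac12,\tfrac12]^d.\tag{4}$$

The proof is in Appendix C. For $d\ge2$ the linear rate is optimal, as one sees by replacing $z_1$ with $z_1+\varepsilon z_2$ in $T$.

Say that $\mathcal J_q$ *certifies the sources* if, along every sequence of models (1) with $\mathcal J_q\to0$, the left side of (4) tends to zero uniformly for suitable $\sigma$ and $\psi_i$.

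**Corollary 1.** *For data following (3), $\mathcal J_q$ certifies the sources if $q>d$, with error $O(\mathcal J_q^{1/q})$. It does not certify them if $q<d/7$.*

*Proof.* For $q>d$, Morrey's inequality on the cube gives $\varepsilon=O(\mathcal J_q^{1/q})$, with a constant depending only on $q$ and the data distribution.

For $q<d/7$, apply Theorem 1 with every $f_i^\star$ equal to $z_1$. Far enough along the sequence, there are three points of the central cube along which every $f_i$ increases, while $z_2$ is close to $-\frac12,\frac12,-\frac12$. So no monotone function of a feature approximates $z_2$. ∎

## 4 Relation to previous work on nonlinear ICA

Exact identifiability with nonparametric modulation goes back to Hyvärinen et al. (2019), whose argument we reuse. Yi et al. (2026) give a recent unified account.

The closest negative result is that of Nielsen et al. (2025). They show that softmax models can be close in KL divergence while their representations are far from linearly equivalent. Theorem 1 also controls the score, applies to every target, and prescribes the limiting representation.

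Positive approximate results typically assume quantitative regularity: bounded higher derivatives (Lyu and Fu, 2022), nearly isometric mixing (Buchholz and Schölkopf, 2024), or bi-Lipschitz maps (Nelson et al., 2026). Theorem 2 assumes none for the fitted model.

The energy in (1) is a superposition in the spirit of Kolmogorov (1957), with unrestricted inner functions. We borrow shifted grids and colored covers from that work and from Ostrand (1965). Classical superpositions give no control of derivatives, an obstacle discussed by Li et al. (2026). We control first derivatives with $d$ smooth inner functions that form a diffeomorphism.

Lemmas 1–3 adapt standard tools:

- near-identity factorization (Bartlett et al., 2018);
- general position (Rourke and Sanderson, 1972);
- homogeneous extension from a skeleton (Bethuel, 1991).

Related flexibility of invertible maps appears in Brenier and Gangbo (2003) and, for Sobolev exponents below about $d/2$, in Campbell et al. (2018). To our knowledge, Lemma 5 and its use to release features are new.

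## 5 Conclusion

In high dimension, an invertible ICE-BeeM with learned activations is both identifiable and universal for score matching. The same flexibility prevents the loss from certifying any component. Certification returns when the loss controls a moment of the score error of order greater than $d$.

We have located the critical exponent only within a factor of seven. Its exact value remains open, as does score matching in dimensions $2$ to $14$.

## Broader Impact

Identifiability is often invoked to justify interpreting learned features. For flexible models, such a justification must also use the norm in which the fit is measured, or a restriction on the estimator. Our results concern what the loss guarantees. They do not predict which solution a particular optimizer finds.

---

# Appendix

The appendix has three parts:

- Appendix A proves five lemmas.
- Appendix B proves Theorem 1.
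- Appendix C proves Theorem 2.

## A Lemmas

Throughout, $k=\lfloor q\rfloor$, and PL means continuous and piecewise affine. We use three further terms.

- A map is *additive* if it has the form $u\mapsto\sum_i\gamma_i(u_i)$.
- A *residual map* is a finite composition of maps $\mathrm{id}+w$ of $\mathbb R^d$ with $\operatorname{Lip}(w)<1$. It is a bi-Lipschitz homeomorphism.
- An *isotopy* of a compact set $S\subset\mathbb R^d$ is a path $(e_\tau)_{\tau\in[0,1]}$ of bi-Lipschitz embeddings $S\to\mathbb R^d$ that is continuous in the Lipschitz norm.

An $\ell$-Lipschitz real function $w$ on $S$ has the $\ell\sqrt d$-Lipschitz extension (McShane, 1934)

$$x\mapsto\min_{x'\in S}\big(w(x')+\ell\|x-x'\|_1\big).\tag{5}$$

If $S$ is a polyhedron and $w$ is PL, the extension is PL, being a finite minimum of values of parametric linear programs.

### A.1 Invertible maps

**Lemma 1.** *For every isotopy there is a residual map $\Phi$ with $\Phi\circ e_0=e_1$. If $S$ is a polyhedron and the $e_\tau$ are PL, then $\Phi$ can be chosen PL.*

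*Proof.* By compactness, the inverses $e_\tau^{-1}$ are uniformly Lipschitz. For consecutive times $\tau,\tau'$ in a fine partition, $e_{\tau'}\circ e_\tau^{-1}-\mathrm{id}$ therefore has Lipschitz constant at most $1/(2d)$. Extending each coordinate by (5) gives a $\frac12$-Lipschitz map $w$. Compose the maps $\mathrm{id}+w$. ∎

**Lemma 2.** *Let $d\ge2k+2$. Let $S$ be a finite union of disjoint closed boxes, and $K$ a compact polyhedron of dimension at most $k$. Let $e:S\cup K\to\mathbb R^d$ be PL and equal to the identity near $S$, with $e^{-1}(S)=S$.*

*Then there are PL residual maps $\Phi_n$, equal to the identity on $S$, with the following property. For every PL map $\Psi$ on $\mathbb R^d$, we have $\Psi\circ\Phi_n\to\Psi\circ e$ uniformly on $K$ and in $W^{1,q}$ on each $k$-simplex of $K$.*

*Proof.* Triangulate $S\cup K$ so that $S$ is a subcomplex, $e$ is affine on simplices, and $e$ is the identity on the union $S_1$ of the closed simplices meeting $S$. Let $K_1$ be the union of the closed simplices missing $S$.

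The space $\mathbb R^d\setminus S$ has the homotopy type of a wedge of $(d-1)$-spheres, so it is $k$-connected. Hence the inclusion of $K_1$ is homotopic to $e|_{K_1}$ in $\mathbb R^d\setminus S$, relative to $K_1\cap S_1$. The homotopy keeps a positive distance from $S$. After a fine subdivision, so does its affine interpolation between vertices. Call the vertices outside $S_1$ *free*. The other vertices stay fixed.

Call a placement of the free vertices *good* if no free vertex lies in the affine hull of $2k+1$ or fewer other vertices. The remaining placements form a semialgebraic set of codimension at least $d-2k\ge2$. We can therefore approximate the motion of the free vertices uniformly, and as closely as we like, by a path of good placements.

Each resulting map is injective. It fixes $S_1$ and keeps $K_1$ away from $S$. If two points outside $S$ have the same image, the difference of their barycentric coordinates is an affine relation among at most $2k+2$ placed vertices. By goodness it involves only fixed vertices, so the two points coincide.

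Injective PL maps of compact polyhedra are bi-Lipschitz, so they form an open set of placements. A short segment of embeddings therefore joins the inclusion to the start of our path. Lemma 1 now gives maps $\Phi_n$ converging to $e$ in the Lipschitz norm on $K$.

Finally, subdivide $K$ so that $e$ maps each open simplex into the relative interior of one cell of a subdivision on which $\Psi$ is affine. The linear parts of $\Psi$ on all cells containing that cell agree on its tangent space, which contains the range of $\nabla e$. Thus $\nabla(\Psi\circ\Phi_n)\to\nabla(\Psi\circ e)$ boundedly and almost everywhere. ∎

**Lemma 3.** *Let a closed box $D$ be partitioned into finitely many relatively open cubes, of various sizes and dimensions, such that the boundary of each cube is a union of others. Let $D_0$ be a closed union of cubes containing all those of dimension at most $k$.*

*Let $G$ be PL and let $M,M'>0$. Assume that, on each cube of $D_0$ of dimension at least $k$, the means of $\|\nabla G\|^q$ and $e^{\|G\|}$ are at most $M$ and $M'$. Here $\nabla$ is the tangential gradient.*

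*Then there is a residual map $R$, equal to the identity on $D_0$, such that $G\circ R$ satisfies these bounds on every cube of dimension at least $k$, up to a factor depending only on $d$ and $q$.*

*Proof.* We define $R$ by induction on dimension, as a bi-Lipschitz self-map of each closed cube. Consider a cube outside $D_0$. Its dimension $j$ satisfies $j\ge k+1>q$. With the origin at its center, write its points as $\rho\omega$, with $\omega$ on the boundary and $0\le\rho\le1$. Set

$$R(\rho\omega)=r_\delta(\rho)R(\omega),$$

where $r_\delta$ interpolates linearly between $r_\delta(0)=0$, $r_\delta(\delta)=1-\delta$ and $r_\delta(1)=1$.

For $\delta<\frac12$, the gradient of $G\circ R$ is bounded by a multiple of $1/\rho$ independent of $\delta$. The function $\rho^{-q}$ is integrable because $j>q$.

For almost every $\omega$, the restriction of $G$ to the closed cube is affine near $R(\omega)$. Hence, as $\delta\to0$, the values and gradient of $G\circ R$ converge almost everywhere to those of $\rho\omega\mapsto G(R(\omega))$. The limiting gradient is at most $O(1/\rho)$ times the boundary gradient.

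By dominated convergence, the limiting means are at most a constant, depending on $d$ and $q$, times the means on the boundary. Choose $\delta$ small and continue the induction.

Now replace every $r_\delta$ by $(1-\tau)\,\mathrm{id}+\tau r_\delta$. This gives bi-Lipschitz homeomorphisms of $D$ that are polynomial in $\tau$ with Lipschitz coefficients. They form an isotopy from the identity to $R$, and Lemma 1 applies. ∎

### A.2 Additive maps

**Lemma 4.** *Let $W\ge1$, and let $(n_\alpha,n'_\alpha)$ be finitely many pairs of vectors in $\mathbb R^m$. There are an additive PL map $V:\mathbb R^2\to\mathbb R^m$, a PL path in $\{V=0\}$, and points $v_\alpha$ on the path, such that:*

1. *$V(v_\alpha+(w,w'))=wn_\alpha+w'n'_\alpha$ for $w,w'\in[0,W]$.*
2. *The path meets the square $v_\alpha+[0,W]^2$ only at $v_\alpha$.*
3. *On each axis, the projections of the squares are disjoint and appear in any prescribed order.*

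*Proof.* For a large $P$, choose disjoint intervals $[\theta_\alpha-W,\theta_\alpha+W]\subset(0,P/2)$. Let $\Lambda$ be PL, even and $P$-periodic, with derivative $n'_\alpha$ on the left half of each interval and $n_\alpha$ on the right half. Put

$$V(v)=\Lambda(v_1)-\Lambda(v_2),\qquad v_\alpha=(\theta_\alpha+i_\alpha P,\,-\theta_\alpha+j_\alpha P),$$

where $i_\alpha,j_\alpha$ are the ranks of $\alpha$ in the two prescribed orders. This gives 1 and 3.

The map $V$ vanishes on the connected union of the lines $v_1\pm v_2\in P\mathbb Z$. Take the path in this union. There, the two coordinates have the same distance to $P\mathbb Z$. In the square, these distances are $\theta_\alpha+w$ and $\theta_\alpha-w'$, which gives 2. ∎

The next lemma is the step that releases features. Its constants do not depend on the size of the skeleton.

**Lemma 5.** *Let $d_s=4k-2$, and let $K'$ be a finite union of closed faces of dimension at most $k-1$ of the unit grid in $\mathbb R^{d_s}\times\mathbb R^{d_t}$. There are an additive PL map $\Gamma:\mathbb R^{d_s}\to\mathbb R^{d_t}$ and a PL map $\omega$ from $K'$ into the graph of $\Gamma$, such that the supremum norm and Lipschitz constant of $\omega-\mathrm{id}$ are bounded in terms of $k$ and $d_t$ only.*

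*Proof.* Write points of $K'$ as $(s,t)$. Group the coordinates of $s$ into pairs $(s_{2l-1},s_{2l})$, $1\le l\le2k-1$.

**Step 1: a periodic table.** Let $\mathcal N\subset\mathbb Z^{d_t}$ be a finite symmetric set containing all lattice points within $\ell_\infty$-distance one of the range of $t$.

For $n\in\mathcal N$, choose tent functions $\lambda_n$ of height one with disjoint closed supports in $(0,1)$. We arrange that $\lambda_n(\theta_n+\ell w)=w$ for $w\in[0,1]$, for some points $\theta_n$ and a common $\ell>0$. Put $\Lambda=\sum_n\lambda_n\,n$.

For a small $\delta>0$, let $\gamma$ be $1$-periodic, with $\gamma(\delta\theta)=\Lambda(\theta)$ for $\theta\in[0,1]$ and $\gamma=0$ on $[\delta,1]$. Define

$$\Gamma(s)=\sum_l\big(\gamma(s_{2l-1})-\gamma(s_{2l})\big).$$

Let $\chi$ satisfy $\chi(x+1)=\chi(x)+1$ and interpolate linearly between

$$\chi(0)=\chi(\tfrac14)=0,\qquad\chi(\tfrac12)=\delta,\qquad\chi(\tfrac34)=\chi(1)=1.$$

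Applying $\chi$ to each coordinate and writing $\{s_i\}$ for the fractional part, we get

$$\Gamma(\chi(s))=-\sum_{i=1}^{d_s}\phi_i\,n_i,\qquad \phi_i=\sum_n\lambda_n(4\{s_i\}-1)\in[0,1].\tag{6}$$

Here $n_i\in\mathcal N$ is locally constant on $\operatorname{supp}\phi_i$. Neither $\phi_i$ nor $n_i$ depends on $\delta$. We will use pairs resting at integers to cancel (6) and to add a vector close to $t$.

**Step 2: available pairs.** Let $\kappa=1/(2k)$, and set

$$b_i=\min\big(1,\,8\operatorname{dist}(s_i,\mathbb Z)\big),\qquad c_{lj}=\big(1-\operatorname{dist}(t_j+l\kappa,\mathbb Z)/\kappa\big)_+,$$

$$a_l=\Big(1-b_{2l-1}-b_{2l}-2\sum_jc_{lj}\Big)_+ .$$

Let $K'_l$ be the set where some coordinate of pair $l$ is at distance at least $\frac14$ from $\mathbb Z$. The support of $a_l$ misses $K'_l$. On this support, $n^{(l)}=\lfloor t+l\kappa\mathbf 1\rfloor\in\mathcal N$ is locally constant.

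Suppose that $j_s$ coordinates of $s$ and $j_t$ coordinates of $t$ are not integers, so that $j_s+j_t\le k-1$. The sum $\sum_lc_{lj}$ is at most one, and it vanishes when $t_j$ is an integer. Therefore

$$\sum_la_l\ \ge\ 2k-1-j_s-2j_t\ \ge\ j_s+1.\tag{7}$$

**Step 3: assigning the pairs.** Consider the intervals

$$A_l=[a_1+\dots+a_{l-1},\ a_1+\dots+a_l],$$

$$I_0=[0,\kappa],\qquad I_i=(1+2\kappa)(b_1+\dots+b_i)+[0,\kappa\phi_i]\quad(i\ge1).$$

Since $(1+2\kappa)j_s+\kappa<j_s+1$, inequality (7) shows that the $A_l$ cover every $I_i$. So the PL functions $w_{li}=|A_l\cap I_i|/\kappa$ satisfy

$$\sum_lw_{l0}=1,\qquad\sum_lw_{li}=\phi_i\quad(i\ge1).\tag{8}$$

On $\operatorname{supp}\phi_i$ we have $b_i=1$, so $I_i$ is at distance at least $1+\kappa$ from all earlier intervals. As $|A_l|\le1$, the closed supports of $w_{l0},\dots,w_{ld_s}$ are pairwise disjoint. They lie in $\operatorname{supp}a_l$.

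**Step 4: reading the table.** Choose a PL function $\vartheta_l:K'\to[0,1]$ equal to

- $\theta_{n^{(l)}}$ on $\operatorname{supp}w_{l0}$;
- $\theta_{n_i}$ on $\operatorname{supp}w_{li}$, for $i\ge1$;
- $0$ on $K'_l$.

Define

$$s'_{2l-1}=\chi(s_{2l-1})+\delta\Big(\vartheta_l+\ell\sum_{i\ge0}w_{li}\Big),\qquad s'_{2l}=\chi(s_{2l})+\delta\vartheta_l .$$

On $K'_l$ the added terms vanish. Elsewhere both values of $\chi$ are integers. In either case, the added terms change the contribution of pair $l$ to $\Gamma$ by $w_{l0}n^{(l)}+\sum_{i\ge1}w_{li}n_i$. By (6) and (8),

$$\Gamma(s')-t=\sum_lw_{l0}\,(n^{(l)}-t).$$

The formula for $w_{l0}$ makes sense on the whole space and has a Lipschitz constant depending only on $k$ and $d_t$. It vanishes near the jumps of $n^{(l)}$, and $\|n^{(l)}-t\|_\infty\le1$. So $\Gamma(s')-t$ obeys the required bounds.

Finally, $s'-\chi(s)$ is $\delta$ times a PL map independent of $\delta$. Take $\delta$ small and $\omega=(s',\Gamma(s'))$. ∎

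## B Proof of Theorem 1

### B.1 Approximation of vector-valued maps

**Proposition 1.** *Let $d>7k$, $F\in C_c^\infty(\mathbb R^d,\mathbb R^m)$ and $f^\star\in C_c(\mathbb R^d,\mathbb R^d)$. There are smooth diffeomorphisms $f$ and additive polynomial maps $\Sigma$ for which $G=\Sigma\circ f$ makes*

$$\int_{\mathcal X}\Big(\|\nabla G-\nabla F\|^q+e^{\|G-F\|}-1+\|f-f^\star\|^2\Big)\,dx\tag{9}$$

*arbitrarily small.*

*Proof.* Split $x=(o,s,t)$ into blocks of dimensions

$$d_o=d-6k\ge k+1,\qquad d_s=4k-2,\qquad d_t=2k+2.$$

Let $N$ be a large integer and $\eta=N^{-4}$. Replace $F(x)$ and $f^\star(x)$ by $F(\eta x)$ and $f^\star(\eta x)$. Then $\nabla F=O(\eta)$ and $\nabla^2F=O(\eta^2)$. All implicit constants are independent of $N$.

**Step 1: cubes and cores.** Let $D$ be a centered cube containing $\mathcal X/\eta$, whose half-side is $O(1/\eta)$ and a multiple of $N(N+4)$. Let $Q$ range over the translates of $[0,N]^{d_o}$ by $(N+4)\mathbb Z^{d_o}$. Partition $D$ as follows.

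- Where $o$ lies in the interior of no $Q$, use the open faces of the unit grid.
- Elsewhere, use the products of $\operatorname{int}Q$ with the open faces of the grid of mesh $N$ in $(s,t)$.

Cubes of the second kind have dimension at least $k+1$. So the union $K$ of all cubes of dimension at most $k$ consists of unit faces, and $o\notin\operatorname{int}Q$ on $K$.

A *core* is a box $C=Q\times Q'\subset D$, where $Q'$ is a translate of $[0,N^2]^{d_s+d_t}$ by $(N^2+N)\mathbb Z^{d_s+d_t}$. The union $S$ of the cores is a union of cubes and fills a fraction $1-O(1/N)$ of $D$.

Let $F_C$ be the first-order Taylor polynomial of $F$ at the center of $C$. Within distance $O(1)$ of $C$,

$$F_C-F=O(N^4\eta^2)=O(\eta),\qquad \nabla F_C-\nabla F=O(\eta/N^2).\tag{10}$$

**Step 2: leaving a core.** Fix $C$, and translate so that $Q=[0,N]^{d_o}$. A superscript $+$ denotes the closed $\ell_\infty$-neighborhood of radius one. Put

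$$\rho(x)=\operatorname{dist}_\infty(x,C^+),\qquad Z_C=C\cup\{x\in K:\rho(x)\le\tfrac12\}.$$

Distinct sets $Z_C$ are at distance at least one. Let $\beta(o)$ be the $\ell_1$-distance from $o$ to $Q^+$, which is an additive function. Let $\Gamma$ and $\omega$ be given by Lemma 5 for the $(k-1)$-skeleton of the unit grid in $Q'^+$.

Let $\zeta$ be the PL function equal to $-2$ on $[-1,0]$, to the identity on $[1,N-1]$ and to $N+2$ on $[N,N+1]$, and linear in between. Apply it to each coordinate. For $o\in Q^+\setminus\operatorname{int}Q$, we have $\beta(\zeta(o))\ge1$.

Let $o'$ be the Euclidean projection of $\zeta(o)$ onto $Q^+$. Starting from $o'$, move the coordinates one after another toward those of $\zeta(o)$, and stop as soon as $\beta=1$. This gives the point $o''$ with

$$o''_i=o'_i+\operatorname{clip}\Big(\zeta(o_i)-o'_i,\ \Big(1-\sum_{j<i}|\zeta(o_j)-o'_j|\Big)_+\Big),$$

where $\operatorname{clip}(\cdot,\tau)$ truncates each coordinate to $[-\tau,\tau]$.

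Take $x\in Z_C$ with $\rho(x)>0$, and let $x^0=(o,s,t)$ be its Euclidean projection onto $C^+$. The projection makes at least one more coordinate an integer, so $(s,t)$ lies in the domain of $\omega$. Also $o\notin\operatorname{int}Q$. Set $x^1=(o',\omega(s,t))$ and $x^2=(o'',\omega(s,t))$, and define

$$\xi_C(x)=x^0+\operatorname{clip}(x^1-x^0,\,M\rho)+\operatorname{clip}\big(x^2-x^1,\,M(\rho-\tfrac14)_+\big).$$

Here $M=O(1)$ is large enough that $\xi_C=x^1$ at $\rho=\frac14$ and $\xi_C=x^2$ at $\rho=\frac12$. Where $\rho=0$, let $\xi_C(x)=x$.

The map $\xi_C$ is PL on $Z_C$, with displacement and Lipschitz constant $O(1)$. When $\rho>0$, any coordinate $o_i\notin(0,N)$ is moved strictly outside $[0,N]$. Hence

$$\xi_C^{-1}(C)=C.\tag{11}$$

Now introduce the triangular PL homeomorphism

$$\Theta_C(o,s,t)=(o,s,w),\qquad w=t-\Gamma(s)+H\,(1-\beta(o))\mathbf 1 .$$

Choose the scalar $H$ so large that $t-\Gamma(s)+H\mathbf 1\ge\mathbf 1$ on $\xi_C(Z_C)$.

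At $\xi_C(x)$ we have $\beta=0$ if $\rho\le\frac14$. If $\rho\ge\frac14$, we have $t=\Gamma(s)$ and $\beta\le1$, with equality at $\rho=\frac12$. So, for some $W\ge1$ common to all cores, the last block of $\Theta_C\circ\xi_C$ satisfies

$$w\in[0,W]^{d_t}\text{ on }Z_C,\qquad w\ge\mathbf 1\text{ on }C,\qquad w=0\text{ where }\rho=\tfrac12.\tag{12}$$

**Step 3: features near the cores.** We will build features $e=(u,v):S\cup K\to\mathbb R^{d_o+d_s}\times\mathbb R^{d_t}$ and an additive PL map $\Sigma(u,v)=U(u)+V(v)$. On $Z_C$, set

$$e=\Theta_C\circ\xi_C+(u_C,v_C).$$

The translation $v_C$ will be chosen in Step 4.

Let $B_C$ be a box containing the $(o,s)$-projection of $C^+\cup\xi_C(Z_C)$. On the $i$-th feature axis, order the cores by the value of $f_i^\star$ at their centers, breaking ties arbitrarily. Choose the $u_C$ so that, on each axis, the projections of the boxes $u_C+B_C$ are disjoint and appear in this order.

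The map $(o,s)\mapsto F_C(\Theta_C^{-1}(o,s,0))$ is additive, because $F_C$ is affine and $\Gamma$ and $\beta$ are additive. Since the projections are disjoint, a single additive PL map $U$ satisfies

$$U(u_C+(o,s))=F_C\big(\Theta_C^{-1}(o,s,0)\big)\qquad\text{for all }C\text{ and all }(o,s)\in B_C.$$

In Step 4 we will ensure that

$$V(v_C+w)=(\nabla_tF_C)\,w\qquad\text{for }w\in[0,W]^{d_t}.\tag{13}$$

These two identities give $\Sigma\circ e=F_C\circ\xi_C$ on $Z_C$.

The maps $F_C\circ\xi_C$ are $O(\eta)$-Lipschitz and within $O(\eta)$ of $F$, by (10). Their domains are $1$-separated, so together they form an $O(\eta)$-Lipschitz map. Extend it by (5) to an $O(\eta)$-Lipschitz PL map $G_0$. On $D$ we have $G_0=O(1)$.

**Step 4: features between the cores.** Let $K^*$ be the closure of $K\setminus\bigcup_CZ_C$. Extend $u$ over $K^*$ in any PL way. By (12), the PL map $E=G_0-U\circ u$ vanishes on each $K^*\cap Z_C$.

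Triangulate $K^*$ so that these sets are subcomplexes and $E$ is affine on simplices, and pass to the barycentric subdivision. Color each vertex by the dimension of the simplex of which it is the barycenter. There are $k+1$ colors, and adjacent vertices have different colors.

Let $\alpha$ range over the vertices outside $\bigcup_CZ_C$, and let $h_\alpha$ be their hat functions. For $\delta>0$, the functions $(h_\alpha-\delta)_+$ of a given color have disjoint closed supports, which miss every $Z_C$.

Split $v$ into $k+1$ pairs, one for each color. For each pair, apply Lemma 4 to the following list:

- for every core, the corresponding two columns of $\nabla_tF_C$, with the cores ordered as in Step 3;
- for every vertex $\alpha$ of that color, the pair $(E(\alpha),0)$.

The sum of the resulting maps is $V$, and the points attached to $C$ form $v_C$. This gives (13).

For each pair, choose a PL map from $K^*$ into the path of Lemma 4. We require it to equal the point attached to $C$ on $K^*\cap Z_C$, and the point attached to $\alpha$ on $\operatorname{supp}(h_\alpha-\delta)_+$. To obtain it, extend the real path parameter from these disjoint sets. Then add $\sum_\alpha(h_\alpha-\delta)_+$, summed over that color, to the first coordinate.

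This defines $v$ on $K^*$, consistently with Step 3, and

$$V\circ v=\sum_\alpha(h_\alpha-\delta)_+E(\alpha).$$

As $\delta\to0$, this converges to $E$ uniformly and in $W^{1,q}$ on each $k$-simplex. Fix $\delta$ so small that, on each $k$-cube of $K$,

$$\operatorname{mean}\|\nabla(\Sigma\circ e)\|^q=O(\eta^q),\qquad\Sigma\circ e=O(1).\tag{14}$$

**Step 5: invertibility.** No point outside a core $C$ is mapped into $e(C)$. There are three cases.

- On $Z_C$, this follows from (11) and the injectivity of $\Theta_C$.
- On another $Z_{C'}$, the feature $u$ lies in a disjoint box.
- On $K^*$, it follows from (12) and properties 2 and 3 of Lemma 4.

There is a PL residual map $\Phi^0$ equal to $\Theta_C+(u_C,v_C)$ on every $C^+$. Indeed, apply Lemma 1 to the following isotopy.

1. Shrink the boxes $C^+$ about their centers.
2. Translate them by $(u_C,v_C)$, along a motion in which the centers never collide. The boxes stay disjoint if they were shrunk enough.
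3. Restore their sizes. Their $u$-projections are now disjoint.
4. Turn on the shears $\Theta_C$ linearly. This does not change $u$.

Lemma 2 applies to $(\Phi^0)^{-1}\circ e$. Use it with $\Psi=\Sigma\circ\Phi^0$, and put $\Phi=\Phi^0\circ\Phi_n$ for a large $n$. Then $\Phi=e$ on $S$, and (14) holds with $\Phi$ in place of $e$.

Apply Lemma 3 to $\Sigma\circ\Phi$, with $D_0=S\cup K$. We obtain a residual map $f=\Phi\circ R$, equal to $e$ on $S$, such that $G=\Sigma\circ f$ equals $F_C$ on each core and

$$\int_{D\setminus S}\Big(\eta^{-q}\|\nabla G\|^q+e^{\|G\|}\Big)=O(|D\setminus S|)=O(|D|/N).$$

Combine this with (10) and return to the original variable. The terms of (9) that involve $G$ contribute $O(1/N)$.

**Step 6: smoothing and placement.** Mollify the univariate parts of $\Sigma$. Then mollify the factors $\mathrm{id}+w$ of $f$ one at a time, from the outermost to the innermost. At each stage the outer map is smooth and the inner map is bi-Lipschitz. So $G$ changes arbitrarily little, both uniformly and in $W^{1,q}$ on compact sets.

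Mollification preserves $\operatorname{Lip}(w)<1$, so $f$ is now a smooth diffeomorphism. For each $i$, the compact intervals $f_i(C)$ remain disjoint and ordered as in Step 3.

Choose an increasing smooth diffeomorphism $\psi_i$ of $\mathbb R$ that sends each $f_i(C)$ to within $\eta$ of the value of $f_i^\star$ at the center of $C$. We can also require $|\psi_i|\le\|f^\star\|_\infty+1$ on $f_i(D)$. Replace $f_i$ by $\psi_i\circ f_i$, and precompose the $i$-th part of $\Sigma$ with $\psi_i^{-1}$. This leaves $G$ unchanged and makes the last term of (9) tend to zero as $N\to\infty$.

Finally, approximate the univariate parts of $\Sigma$ by polynomials, in $C^1$ on the compact intervals $f_i(D)$. ∎

### B.2 From energies to identifiable densities

**Approximation.** By density we may assume $f^\star\in C_c$. Take a fine partition of unity $\chi=(\chi_1,\dots,\chi_m)$ on $\mathcal Y$. There is a smooth compactly supported $F$ such that $\chi(y)^\top F$ is as close as we like to $-\log p(\cdot|y)$ in $C^1(\mathcal X)$, uniformly in $y$.

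Apply Proposition 1 and use the energy $\chi(y)^\top G(x)$, which defines a model (1). Both $\|G-F\|^q$ and $|e^{-\chi^\top G}-e^{-\chi^\top F}|$ are at most a constant times $e^{\|G-F\|}-1$. So (9) also controls the normalizing constants.

Therefore $\log p_\theta(\cdot|y)-\log p(\cdot|y)$ can be made arbitrarily small in $W^{1,q}$, uniformly in $y$. Since $p$ is bounded on $\mathcal X\times\mathcal Y$, this gives the bounds on $\mathcal J_q$ and on the KL divergence.

**Identifiability.** Take distinct labels $y_0,\dots,y_{2d}$, and continuous functions $\nu_1,\dots,\nu_{2d}$ with $\nu_j(y_l)=\delta_{jl}$. Add to the energy the term

$$\tau\sum_i\big(f_i(x)\,\nu_{2i-1}(y)+f_i(x)^2\,\nu_{2i}(y)\big).$$

Write $u=f(x)$. Let $\gamma_i(u_i)\in\mathbb R^{2d}$ collect the differences of the $i$-th energy term between the labels $y_l$ and $y_0$.

The determinant of $(\gamma_1',\gamma_1'',\dots,\gamma_d',\gamma_d'')$ is a polynomial in $(\tau,u)$ whose $\tau^{2d}$ coefficient is $2^d$. So there are arbitrarily small $\tau$ for which it is nonzero on a dense set of $u$. Choose one that preserves the approximation bounds.

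The rest is the argument of Hyvärinen et al. (2019). If the model equals (2), then $\sum_i\gamma_i(u_i)$ is additive in $\tilde u=\tilde f(x)$. Differentiating in $\tilde u_j$ and $\tilde u_l$, with $j\ne l$, gives

$$\sum_i\big(\gamma_i''\,\partial_ju_i\,\partial_lu_i+\gamma_i'\,\partial_j\partial_lu_i\big)=0 .$$

Hence $\partial_ju_i\,\partial_lu_i=0$ on a dense set, and so everywhere. The invertible matrix $\partial u/\partial\tilde u$ is thus a scaled permutation. The permutation is constant because $\mathcal X^\circ$ is connected. This completes the proof of Theorem 1. ∎

## C Proof of Theorem 2

Translate the features so that $\tilde f(h(0))=0$. Let $\Omega=\tilde f(\mathcal X)$, and let $z:\Omega\to[-1,1]^d$ be the continuous inverse of $\tilde f\circ h$. By invariance of domain, every $u\in\Omega$ with $\|z(u)\|_\infty<1$ is an interior point of $\Omega$.

In both models, subtract the log-density at $y_0$ from those at the other labels. This removes the base measures. Then subtract the values at $z=0$ and multiply by $L^{-\top}$. We obtain continuous additive functions $A_i,B_i$ on $\mathbb R^d$, vanishing at $0$, such that

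$$|A_i-z_i|\le\varepsilon,\qquad|B_i-z_i^2|\le\varepsilon\qquad\text{on }\Omega.$$

In particular, $|A_i^2-B_i|\le4\varepsilon$ on $\Omega$. Write $A_i(u)=\sum_j\alpha_{ij}(u_j)$, with $\alpha_{ij}(0)=0$.

Suppose that the box with opposite corners $0$ and $u$ lies in $\Omega$. Split $u$ into its $j$-th coordinate and the rest. Apply the last inequality at $u$ and at these two parts. Since $B_i$ is additive,

$$|\alpha_{ij}(u_j)|\cdot|A_i(u)-\alpha_{ij}(u_j)|\le6\varepsilon.\tag{15}$$

**Step 1: a large box.** Let $J_j$ be the closure of the component containing $0$ of the set $\{u_j:\max_i|\alpha_{ij}(u_j)|<\frac34\}$. We claim that $J=\prod_jJ_j$ lies in $\Omega$.

Let $J'\subset J$ be a compact box containing $0$. The set of $\tau\in[0,1]$ with $\tau J'\subset\Omega$ is closed and contains $0$. Take such a $\tau$, a point $u\in\tau J'$ and an index $i$.

If $|\alpha_{ij}(u_j)|\le1/(2d)$ for all $j$, then $|A_i(u)|\le\frac12$. Otherwise, (15) gives $|A_i(u)|\le\frac34+12d\varepsilon$. In both cases $|z_i(u)|<1$.

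So $\tau J'$ lies in the interior of $\Omega$, and the set of such $\tau$ is also open. This proves the claim. In particular $J$ is compact, and $\max_i|\alpha_{ij}|=\frac34$ at both ends of $J_j$.

**Step 2: the permutation.** For each $j$, pick $i(j)$ attaining this maximum at the right end of $J_j$. By (15),

$$\Big|\sum_{l\ne j}\alpha_{i(j)l}(u_l)\Big|\le8\varepsilon\qquad\text{on }J.$$

Taking all but one of these coordinates to be zero shows that $|\alpha_{i(j)l}|\le8\varepsilon<\frac34$ on $J_l$, for $l\ne j$. So $j\mapsto i(j)$ is injective.

Relabel the features so that $i(j)=j$, and put $\alpha_i=\alpha_{ii}$. Then $|\alpha_i|=\frac34$ at both ends of $J_i$, and

$$|z_i(u)-\alpha_i(u_i)|\le9\varepsilon\qquad\text{on }J.\tag{16}$$

**Step 3: monotonicity.** Say that a closed interval in $J_i$ *crosses* a level $c_i$ if $\alpha_i-c_i$ is above $9\varepsilon$ at one end and below $-9\varepsilon$ at the other. If $I_i$ crosses $c_i$ for every $i$, then (16) and the Poincaré–Miranda theorem give an interior point $u$ of $\prod_iI_i$ with $z(u)=c$.

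Every $J_i$ contains an interval that crosses some level. Since $z$ is injective, two intervals in $J_i$ with disjoint interiors therefore cannot cross the same level.

It follows that $\alpha_i$ has opposite signs at the two ends of $J_i$. Otherwise, the two parts of $J_i$ on either side of $0$ would both cross $\frac38$, or both cross $-\frac38$. After reflecting the feature if necessary, $\alpha_i$ equals $-\frac34$ at the left end.

Moreover, $\alpha_i(a)-\alpha_i(b)\le18\varepsilon$ whenever $a<b$ in $J_i$. Otherwise, $[a,b]$ and the part of $J_i$ to the left of $a$ would both cross $\frac12(\alpha_i(a)+\alpha_i(b))$. Hence the nondecreasing function

$$\psi_i(b)=\max\{\alpha_i(a):a\in J_i,\ a\le b\}-9\varepsilon$$

is within $9\varepsilon$ of $\alpha_i$ on $J_i$.

**Conclusion.** Each $J_i$ crosses every level in $[-\frac12,\frac12]$, so $z(J)$ contains $[-\frac12,\frac12]^d$. Combining the last bound with (16) gives (4). ∎
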